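# Doubly Robust Training-Set Conditional Validity in Finite Samples with Right-Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower prediction bounds for right-censored survival times are calibrated using two nuisance functions, the conditional survival and censoring curves. Si and Qiu (2025) obtained asymptotic training-set conditional validity by assuming that both are estimated consistently and that a cross-integrated remainder is negligible.

We show that this remainder can be controlled by construction when only one curve is correctly modeled, without knowing which. Assume conditionally independent censoring and a fixed horizon. Take two working models whose curves are bounded away from zero and whose sup-norm metric entropy is $O(\varepsilon^{-p})$ with $p<2$. We construct a prediction bound that is training-set conditionally valid **at every sample size if either model is correct**, with the other curve unrestricted. Under an overlap condition, the remainder is $O(n^{-2/(2+p)})$ with high probability. If pilot estimates of both curves are also consistent, at any rate, the procedure is first-order equivalent to the Wald procedure that knows both true curves. The entropy threshold $2$ cannot be increased. The construction is theoretical: its constants are conservative, and its cost grows with the size of nets for the models.

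## 1 Introduction

Survival times in follow-up studies are often right-censored, so that only a lower bound on the event time is recorded. Predictive uncertainty for such outcomes can be summarized by a lower prediction bound (LPB), a function of the covariates that a new survival time exceeds with probability at least $1-\alpha$. For fully observed outcomes, split conformal prediction can attain this coverage conditionally on the data, with confidence $1-\beta$, at every sample size (Vovk, 2012). This property is called training-set conditional, or probably approximately correct (PAC), validity.

Under censoring, calibration involves the conditional survival curve $S_0$ and the conditional censoring curve $G_0$. Candès et al. (2023) and Gui et al. (2024) treat the case in which all censoring times are observed. Sesia and Svetnik (2025) and Farina et al. (2025) treat ordinary right censoring. These methods are doubly robust in the sense that their coverage deficit vanishes if either curve is estimated consistently. Their finite-sample bounds, and the recent bound of Mao (2026), require a known censoring distribution or contain unknown nuisance errors.

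Si and Qiu (2025) obtain coverage with no deficit, at a confidence level tending to $1-\beta$, from a Wald bound for a one-step estimator of coverage. This guarantee is not doubly robust. It requires both curves to be estimated consistently, and it assumes that a remainder, in which one estimation error is integrated against the other, is $o_p(n^{-1/2})$. The latter assumption is common in survival analysis (Westling et al., 2024). It is hard to verify, because bounding the remainder by a product of errors involves a total variation norm (Ying, 2023).

Inference with one poorly estimated nuisance has been studied for other problems. Benkeser et al. (2017), Díaz (2019) and van der Laan et al. (2024) obtain asymptotic doubly robust inference under conditions on auxiliary regressions. The closest results to ours are those of Hirshberg and Wager (2021) and Gu et al. (2026). For linear functionals of a regression and for the partially linear model, they show that control of one function class can suffice when the other nuisance is essentially unrestricted; see also Hu and Simchi-Levi (2026). Continuous-time censoring has a different remainder, and PAC validity needs a bound on it that is known at the given sample size.

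We construct nuisance estimates for which such a bound holds whenever either working model is correct. For models bounded away from zero with entropy exponent $p<2$, the bound is of order $n^{-2/(2+p)}$, the square of the usual estimation rate. This gives finite-sample, doubly robust PAC validity. Under overlap and consistency of pilot estimates, the guarantee has no first-order cost. For comparison, a product of the usual rates $n^{-1/(2+p_S)}$ and $n^{-1/(2+p_G)}$ can be $o(n^{-1/2})$ only if one exponent is below $2$. We need only that one model, and we use no total variation norm of an estimation error.

The main observation is as follows. If $G_0$ equals a given curve $G$, the remainder is the mean of an observable quantity: the change in the one-step score when $G$ replaces the fitted censoring curve. By double robustness, this change has mean zero under the *fitted* law, for every $G$. It is therefore a fair bet against that law. The same is true for survival curves. We choose the fitted laws so that none of these bets can gain much.

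Forecasts that withstand a prescribed collection of bets go back to Foster and Vohra (1998) and to defensive forecasting (Vovk et al., 2005). Our inner iteration is the multiplicative-weights method of Freund and Schapire (1999), used in the manner of Noarov et al. (2023). Chaining in sequential prediction appears in Cesa-Bianchi and Lugosi (1999). Making a regression accurate against a class of propensity weights is the idea behind Kim et al. (2022).

Section 2 gives the setup and Section 3 the method. Section 4 states the guarantees and a converse, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Right-censored data

Let $(W,T,C)\sim P_0$, with covariate $W$, survival time $T\ge0$ and censoring time $C\ge0$. We observe i.i.d. copies of $O=(W,Y,\Delta)$, where $Y=T\wedge C$ and $\Delta=1(T\le C)$. Throughout, $T$ and $C$ are independent given $W$. Write
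$$S_0(t\mid w)=\Pr(T>t\mid W=w),\qquad G_0(t\mid w)=\Pr(C>t\mid W=w).$$
Neither time needs a density, and ties are allowed.

Fix a horizon $t_0$ and a constant $\eta\in(0,1/2)$. An *$\eta$-curve* is a measurable function $F(t\mid w)\in[\eta,1]$ that is nonincreasing and right-continuous in $t\in[0,t_0]$, with $F(0-\mid w)=1$. Each curve is designated as one of two kinds, survival or censoring. We use the norms
$$|F|_w=\sup_{t\le t_0}|F(t\mid w)|,\qquad \|F\|^2=E_0|F|_W^2 .$$
We write $P_0f=\int f\,dP_0$, holding any estimated function fixed. Constants $C_\eta$ depend only on $\eta$.

### 2.2 Lower prediction bound

The data are split into an initial set, a training set $O_1,\dots,O_m$, and a calibration set of size $n$. The initial set may be used in any way to fit candidate bounds $L_\tau(w)\in[0,t_0]$. These are indexed by a finite ordered set $\mathcal T$ and are nondecreasing in $\tau$. We condition on the initial set throughout.

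Let $\Psi(L)=P_0\{T>L(W)\}$ and $\Psi_\tau=\Psi(L_\tau)$. Given $\alpha,\beta\in(0,1/2)$, we seek a selected bound $\hat L$ satisfying
$$\Pr\{\Psi(\hat L)\ge1-\alpha\}\ge1-\beta. \tag{1}$$
The asymptotic guarantee of Si and Qiu (2025) has $1-\beta-o(1)$ on the right.

## 3 Methodology

### 3.1 The one-step score

Fix $w$ and suppress it. For $\eta$-curves $S,G$ and $\ell\in[0,t_0]$, put
$$s(u)=S(\ell)/S(u),\qquad g=1/G,\qquad x=Y\wedge\ell,\qquad I=1(\Delta=1,Y\le\ell).$$
The augmented score of Robins and Rotnitzky (1992) is
$$\phi(S,G;\ell)=S(\ell)+\int_{[0,x]}g(u-)\,s(du)-I\,s(x)g(x-). \tag{2}$$
Integration by parts gives
$$\phi(S,G;\ell)=(1-I)\,s(x)g(x-)-\int_{[0,x)}s(u)\,g(du). \tag{3}$$
This is the score used by Si and Qiu, with left limits to accommodate ties. Write $\phi_{0,\tau}=\phi(S_0,G_0;L_\tau(W))$. Then $\phi_{0,\tau}-\Psi_\tau$ is the nonparametric efficient influence function of $\Psi_\tau$.

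**Lemma 1.** *Let $S,G$ be $\eta$-curves.*

*(a) We have $|\phi|\le1/\eta$. Replacing either curve by another $\eta$-curve changes $\phi$ by at most $4\eta^{-2}$ times their supremum distance. For $G$, the supremum may be taken over $[0,t_0)$.*

*(b) Suppose $T,C$ are independent with survival functions $S',G'$. If $S=S'$ or $G=G'$ on $[0,t_0]$, then $E\phi(S,G;\ell)=S'(\ell)$.*

*(c) For $\ell<\ell'$,*
$$|\phi(S,G;\ell)-\phi(S,G;\ell')|\le2\eta^{-3}\{S(\ell)-S(\ell')+1(\Delta=1,\ell<Y\le\ell')\}.$$

### 3.2 A library of nuisance functions

The working models enter through finite sets $\mathcal F_0,\dots,\mathcal F_K$ of $\eta$-curves of both kinds, which we call the *library*. Level $k$ has tolerance $\varepsilon_k=2^{-k}\varepsilon_0>0$. Typically, $\mathcal F_k$ is an $\varepsilon_k$-net of the two models, and $\mathcal F_0$ also contains pilot estimates. The library may depend on the initial set.

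For each $w$, library curves are required to be step functions with finitely many jumps. Rounding the values of a curve upward to a fine grid achieves this with arbitrarily small error.

Choose $\delta\in(0,1)$ and numbers $N_k\ge\max_{j\le k}|\mathcal F_j|$. Define
$$h_k=\frac4m\log\frac{4(K+1)|\mathcal T|N_k}{\delta},\qquad 
b=\frac{136}{\eta^4}\Big(h_0+\varepsilon_0^2+\sum_{k=1}^K\varepsilon_k\sqrt{h_k}+\varepsilon_K\Big). \tag{4}$$
The known number $b$ will bound the remainder.

### 3.3 Forecasts

For each $w$, form the grid $0=u_0<\dots<u_q=t_0$ consisting of the endpoints, all library jump times at $w$, and all values $L_\tau(w)$. Round observed event times up to the grid and observed censoring times down to it. Record $Y>t_0$ as a single outcome $\infty$. Let $\mathcal O_w$ be the resulting finite set of outcomes.

A *forecast* is a law $Q$ on $\mathcal O_w$ with full support. It is generated by independent times $T,C$ on the grid and $\infty$, whose discrete hazards at $u_j$ are, respectively,
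$$\frac{Q(Y=u_j,\Delta=1)}{Q(Y\ge u_j)},\qquad \frac{Q(Y=u_j,\Delta=0)}{Q(Y\ge u_j)-Q(Y=u_j,\Delta=1)}.$$
Denote their survival functions by $S_Q,G_Q$. Call $Q$ *regular* if $Q(\infty)\ge\eta$. Since $Q(\infty)=S_Q(t_0)G_Q(t_0)$, both are then $\eta$-curves. The score of a forecast is
$$\phi_\tau(Q)=\begin{cases}\phi(S_Q,G_Q;L_\tau(w)),&Q\text{ regular},\\ 1\{Y>L_\tau(w)\},&\text{otherwise.}\end{cases}$$

We compare a regular forecast with an $\eta$-curve $F$ in two ways. The first is the change in the score:
$$X_{F,\tau}=\begin{cases}\phi_\tau(Q)-\phi(F,G_Q;L_\tau(w)),&F\text{ a survival curve},\\ \phi_\tau(Q)-\phi(S_Q,F;L_\tau(w)),&F\text{ a censoring curve.}\end{cases}$$
The second uses functions that have mean one when $F$ is correct. For a grid point $v$, let
$$Z_{F,v}=\begin{cases}\{1-1(\Delta=1,Y\le v)\}/F(Y\wedge v),&F\text{ a survival curve},\\ \{1-1(\Delta=0,Y<v)\}/F((Y\wedge v)-),&F\text{ a censoring curve.}\end{cases}$$
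Take the first $v$ maximizing $|E_QZ_{F,v}-1|$, and put $Z_F=Z_{F,v}$ and $a_F=E_QZ_F-1$. For irregular forecasts, set $X_{F,\tau}=Z_F=a_F=0$.

**Lemma 2.** *Let $Q$ be regular and let $F$ be a library curve. Let $F_Q$ and $F_0$ be the forecast curve and the true curve of the same kind as $F$.*

*(a) Rounding the outcome does not change $X_{F,\tau}$ or $Z_F$, and $E_QX_{F,\tau}=0$.*

*(b) We have $|F-F_Q|\le2|a_F|/\eta$, on $[0,t_0]$ for survival curves and on $[0,t_0)$ for censoring curves. Consequently, $|X_{F,\tau}|\le8|a_F|/\eta^3$.*

*(c) We have $|E_0(Z_F\mid W=w)-1|\le|F-F_0|_w/\eta$.*

### 3.4 Estimation of the score

A *bet* is a function $\xi(w,Q,o)\in[-1/2,1/2]$ of the covariate, the forecast and the rounded outcome, with mean zero under $Q$. We use four families. The first three have level $0$.

1. **Fit bets.** For each $F\in\mathcal F_0$, take $\xi=(\eta^2/8)\,a_F(E_QZ_F-Z_F)$.
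2. **Remainder bets.** For each $F\in\mathcal F_0$, each $\tau$ and each sign, take $\xi=\pm(\eta^4/64)X_{F,\tau}$.
3. **Overlap bet.** Take $\xi=(\eta/4)\{1(Y>t_0)-Q(\infty)\}\,1(Q\text{ irregular})$.
4. **Link bets of level $k\ge1$.** For each pair $F\in\mathcal F_{k-1}$, $F'\in\mathcal F_k$ of the same kind, each $\tau$ and each sign, take
$$\xi=\pm\lambda_k(X_{F',\tau}-X_{F,\tau})\,1\{\lambda_kD(w)\le1/2\},$$
where $D(w)=4\eta^{-2}|F'-F|_w$ and $\lambda_k=\eta^2\sqrt{h_k}/(16\varepsilon_k)$.

These are bets by Lemmas 1 and 2, together with $0\le Z_F\le1/\eta$ and $|a_F|\le1/\eta$. There are at most $4|\mathcal T|N_k^2$ bets of level $k$.

**Algorithm 1 (learning the score).**

1. Give each bet $\xi$ of level $k$ the initial wealth $M_0(\xi)=\pi_\xi=\{4(K+1)|\mathcal T|N_k^2\}^{-1}$.
2. For $i=1,\dots,m$:
   - Form the average bet $H_i=\sum_\xi M_{i-1}(\xi)\xi\big/\sum_\xi M_{i-1}(\xi)$.
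   - For any $w$, start from the uniform law $Q^1$ on $\mathcal O_w$ and iterate
   $$Q^{j+1}(o)=Q^j(o)\{1+H_i(w,Q^j,o)/m\}.$$
   Let $\mu_i(\cdot\mid w)$ be the empirical distribution of $Q^1,\dots,Q^J$, where $J=\lceil2m^2\log|\mathcal O_w|\rceil$.
   - Put $\bar\xi_i=\int\xi\,d\mu_i(Q\mid w)$ and update $M_i(\xi)=M_{i-1}(\xi)\{1+\bar\xi_i(O_i)\}$.
3. Return the functions
$$\hat\phi_\tau=\frac1m\sum_{i=1}^m\int\phi_\tau(Q)\,d\mu_i(Q\mid w).$$

Each $Q^j$ is a forecast, because $H_i$ is a bet. The inner iteration needs to be run only at the training and calibration covariates.

### 3.5 Confidence lower bound and selection of the prediction bound

Let $\hat\psi_\tau$ and $\hat\sigma_\tau^2$ be the sample mean and unbiased sample variance of $\hat\phi_\tau$ on the calibration set. Let $z_\beta$ be the upper $\beta$-quantile of the standard normal law, and put $\beta'=\beta-\delta-n^{-1}-n^{-1/4}$. If $\beta'>0$, define
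$$\underline\psi_\tau=\hat\psi_\tau-\frac{z_{\beta'}\hat\sigma_\tau}{\sqrt n}-c_n-b,\qquad 
c_n=\frac2\eta\left\{z_{\beta'}\sqrt{\frac{2\log n}{n(n-1)}}+\frac{n^{-3/4}}{\sqrt{\beta'}}\right\}. \tag{5}$$
Otherwise set $\underline\psi_\tau=-\infty$. Following the fixed-sequence rule of Qiu et al. (2023), select
$$\hat\tau=\max\{\tau:\underline\psi_{\tau'}\ge1-\alpha\text{ for all }\tau'\le\tau\},\qquad \hat L=L_{\hat\tau}.$$
If the set is empty, return $\hat L=-\infty$.

The first three terms of (5) form an elementary confidence bound for a bounded mean. For validity, any such bound with error probability $\beta-\delta$ can replace them. Ming et al. (2026) and Zhu and Duchi (2026) study much sharper choices.

## 4 Theoretical guarantee

We use the following conditions. Only B1 is needed for validity.

**B1 (One correct model).** For $F_*=S_0$ or for $F_*=G_0$, the function $F_*$ is an $\eta$-curve, and each $\mathcal F_k$ contains a curve $F^{(k)}$ of the same kind with $\|F^{(k)}-F_*\|\le\varepsilon_k$.

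**B2 (Overlap).** Almost surely, $\Pr(Y>t_0\mid W)\ge2\eta$.

**B3 (Consistent pilots).** The set $\mathcal F_0$ contains curves $\tilde S,\tilde G$ with $\|\tilde S-S_0\|+\|\tilde G-G_0\|\to0$.

**B4 (Fine candidate grid).** For a fixed $c>0$, the first candidate has coverage at least $1-\alpha+c$ and the last has coverage at most $1-\alpha-c$. The largest gap between consecutive coverages is $o(n^{-1/2})$.

**Theorem 3 (Control of the remainder).** *For every $m\ge1$, the following statements hold simultaneously with probability at least $1-\delta$ over the training set.*

*(i) Under B1, $\max_\tau(P_0\hat\phi_\tau-\Psi_\tau)\le b$.*

*(ii) Under B1 and B2, $\max_\tau|P_0\hat\phi_\tau-\Psi_\tau|\le b$.*

*(iii) Under B2, for every survival curve $\tilde S$ and censoring curve $\tilde G$ in $\mathcal F_0$,*
$$P_0\max_\tau(\hat\phi_\tau-\phi_{0,\tau})^2\le C_\eta\big(\|\tilde S-S_0\|^2+\|\tilde G-G_0\|^2+h_0\big).$$

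**Theorem 4 (Finite-sample doubly robust validity).** *Under B1, the bound $\hat L$ satisfies (1) for all $m,n\ge1$.*

Let $P_n$ be the empirical law of the calibration set, and put $\sigma_\tau^2=\operatorname{Var}(\phi_{0,\tau})$. Let $\tau^\circ$ be the first candidate with coverage below $1-\alpha$.

**Theorem 5 (First-order equivalence to the oracle).** *Fix $\eta,\alpha,\beta$ and take $\delta=1/n$. Suppose B1 and B2 hold and $b=o(n^{-1/2})$.*

*(i) For large $n$, $E\max_\tau|\underline\psi_\tau-\Psi_\tau|\le Cn^{-1/2}$, where $C$ depends only on $\eta,\beta$. Under B4, $\Psi(\hat L)=1-\alpha+O_p(n^{-1/2})$.*

*(ii) Under B3,*
$$\max_\tau\left|\underline\psi_\tau-\Big(P_n\phi_{0,\tau}-\frac{z_\beta\sigma_\tau}{\sqrt n}\Big)\right|=o_p(n^{-1/2}).$$

*(iii) Under B3 and B4,*
$$\frac{\sqrt n\,\{\Psi(\hat L)-(1-\alpha)\}}{\sigma_{\tau^\circ}}\rightsquigarrow N(z_\beta,1).$$

The expression in parentheses in (ii) is the Wald bound of Si and Qiu, computed with the true curves and the true variance. Thus the nonparametric efficient influence function is attained even when one working model is wrong.

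**Corollary 6 (Entropy classes).** *Let $\mathcal S$ and $\mathcal G$ be given classes of $\eta$-curves. Suppose their covering numbers in the supremum norm over $(t,w)$ satisfy $\log N(\varepsilon)\le A\varepsilon^{-p}$, with $0<p<2$. Let $m\asymp n$, $\delta=1/n$ and $|\mathcal T|\le n^{O(1)}$. There is a library, which may include a pair of pilots, such that*
$$b=O(n^{-2/(2+p)})=o(n^{-1/2})$$
*and B1 holds whenever $S_0\in\mathcal S$ or $G_0\in\mathcal G$. Theorems 3–5 therefore apply on this union of models, under their remaining conditions.*

The threshold $2$ cannot be increased, even if it is known which model is correct. The following converse adapts the mixture argument of Robins et al. (2009) to PAC selection.

**Proposition 7.** *Let $p>2$, $t_0=1$ and $\eta=1/32$. There are a class $\mathcal G$ of $\eta$-curves with $\log N(\varepsilon)=O(\varepsilon^{-p})$ and a constant $c>0$ with the following property. Suppose a rule selects a constant bound in $[0,1]\cup\{-\infty\}$ from $n$ observations, and satisfies (1) for all laws with $G_0\in\mathcal G$ and B2. Then, for all large $n$, one such law has*
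$$\Pr\{\Psi(\hat L)\ge1-\alpha+cn^{-2/(2+p)}\}\ge3/4-\beta.$$

## 5 Examples

**Parametric and additive models.** Consider $\eta$-curves that are Lipschitz, in supremum norm, in a bounded finite-dimensional parameter. Their entropy is logarithmic. The library of Corollary 6, with $\varepsilon_0=m^{-1/2}$ instead, gives $b=O(\log n/n)$.

Next consider curves $\exp\{-\Lambda(t)\exp\sum_jf_j(w_j)\}$ on $w\in[0,1]^d$, where $\Lambda$ and the $f_j$ have known bounds and Lipschitz constants. These have $p=1$ in every dimension, so $b=O(n^{-2/3})$. A finite union of models has the largest of their exponents. Several models can thus be supplied for each curve, and validity requires only one of them to be correct.

**Cox models with an unrestricted baseline.** Let $F_*(t\mid w)=B(t)^{\exp(\theta^\top w)}$, with known bounds on $\theta,w$ and an arbitrary survival function $B$. Assume B2 and an initial sample of size $m_0\asymp n$. A data-dependent library covers this case.

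Put $r_j=\inf\{t:B(t)\le1-j\varepsilon\}$ for $j\ge1$. Each interval $[r_j,r_{j+1}]\subset[0,t_0]$ has baseline mass at least $\varepsilon$. By B2, an observed exit of the relevant kind falls in it with probability at least $c\varepsilon$. Hence each such interval contains an initial observation time $y_j$, except on an event of probability at most $\varepsilon^{-1}e^{-c\varepsilon m_0}$.

The function $1-\varepsilon\#\{j:y_j\le t\}$ is then within $2\varepsilon$ of $B$. There are at most $(m_0+1)^{1/\varepsilon}$ functions of this form. Combine them with a net for $\theta$, truncate the curves at $\eta$, and take $\varepsilon_0=n^{-1/3}$ and $\varepsilon_K\asymp n^{-2/3}$. This gives $b=O(n^{-2/3}\log n)$. Condition B1 fails with probability $O(ne^{-c'n^{1/3}})$ over the initial set, and this probability should be subtracted from $\beta$.

## 6 Discussion

The usual analysis of a one-step estimator fits the nuisance functions first and then assumes that their errors interact weakly. Algorithm 1 enforces this during fitting. The signed remainder then has a known upper bound under either working model, which makes a finite-sample doubly robust guarantee possible. Missing binary outcomes are included as a special case, by placing all censoring at time zero.

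The results have several limitations. The constants in (4) and (5) are large, and the procedure as stated will return the trivial bound at moderate sample sizes. Its running time is polynomial in the sample, grid and library sizes, but nets for nonparametric models are exponentially large. We report no numerical study. Theorem 5 attains the nonparametric efficiency bound, and a smaller variance may be possible when the survival model is known to be correct. The boundary case $p=2$ is not settled here.

## Appendix A. Proof of theoretical results

### A.1 Properties of the score and the forecasts

**Proof of Lemma 1.** (a) Both terms in (3) lie in $[0,1/\eta]$. By (2), changing $g$ to $g'$ changes the score by at most $2\sup_{u<t_0}|g-g'|$, and $|g-g'|\le\eta^{-2}|G-G'|$. By (3), changing $s$ to $s'$ changes it by at most $2\eta^{-1}\sup_{u\le\ell}|s-s'|$. Finally, $\sup_{u\le\ell}|s-s'|\le2\eta^{-1}\sup|S-S'|$.

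(b) If $S=S'$, then (2) gives
$$E\phi=S(\ell)+\int_{[0,\ell]}g(u-)G'(u-)\{S(u-)\,s(du)+s(u)\,S(du)\}.$$
The measure in braces vanishes because $sS$ is constant.

If $G=G'$, condition on $T$ and use (3):
$$E(\phi\mid T)=1(T>\ell)-\int_{[0,T\wedge\ell)}s(u)\{g(u-)\,G(du)+G(u)\,g(du)\}=1(T>\ell), \tag{6}$$
because $gG$ is constant.

(c) Write (2) as
$$S(\ell)\left\{1+\int_{[0,Y\wedge\ell]}g(u-)\,(1/S)(du)-1(\Delta=1,Y\le\ell)\frac{g(Y-)}{S(Y)}\right\}.$$
The expression in braces has absolute value at most $\eta^{-2}$. Between $\ell$ and $\ell'$, it changes by at most $\eta^{-3}\{S(\ell)-S(\ell')\}+\eta^{-2}1(\Delta=1,\ell<Y\le\ell')$. ∎

**Proof of Lemma 2.** (a) All curves involved jump only on the grid, and $L_\tau(w)$ is a grid point. By (3), an event in $(u_{j-1},u_j]$ has the same score as an event at $u_j$. By (2), a censoring in $[u_j,u_{j+1})$ has the same score as a censoring at $u_j$. The same invariances follow for $Z_{F,v}$ from its definition. All these functions are constant on $\{Y>t_0\}$. By Lemma 1(b), both scores in $X_{F,\tau}$ have $Q$-mean $S_Q(L_\tau(w))$.

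(b) and (c). For independent times with survival functions $S',G'$,
$$EZ_{F,v}=\begin{cases}E\{(S'/F)(C\wedge v)\},&F\text{ a survival curve},\\ E\{(G'/F)((T\wedge v)-)\},&F\text{ a censoring curve.}\end{cases} \tag{7}$$
Applying (7) to the true conditional law proves (c).

Now apply (7) to $Q$. In the survival case, let $U=C$ and $\rho(u)=S_Q(u)/F(u)-1$. In the censoring case, let $U=T$ and $\rho(u)=G_Q(u-)/F(u-)-1$. Put $A_j=E\rho(U\wedge u_j)$, so that $|A_j|\le|a_F|$. Put $\omega_j=1/\Pr(U\ge u_j)$, so that $1=\omega_0\le\omega_1\le\dots\le1/\eta$.

We have $\rho(u_0)=A_0$ and $\rho(u_j)-\rho(u_{j-1})=\omega_j(A_j-A_{j-1})$. Summation by parts yields
$$|\rho(u_j)|=\Big|\omega_jA_j-\sum_{i<j}(\omega_{i+1}-\omega_i)A_i\Big|\le2|a_F|/\eta.$$
Since $F\le1$ and both curves are step functions, the first claim in (b) follows. Lemma 1(a) gives the second. ∎

### A.2 Control of the remainder

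For a function $f$ of a forecast and an observation, define
$$\langle f\rangle=\frac1m\sum_{i=1}^mP_0\int f\,d\mu_i(Q\mid W).$$
Given the training set, this is expectation under a probability law. Under that law, the observation has distribution $P_0$, and $Q$ is independent of $(Y,\Delta)$ given $W$.

**Lemma 8.** *With probability at least $1-\delta$, every bet $\xi$ of every level $k$ satisfies*
$$\langle\xi\rangle\le2\langle\xi^2\rangle+h_k. \tag{8}$$

**Proof.** Fix $i$, $w$ and $o\in\mathcal O_w$. Since $Q^{J+1}(o)\le1$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$0\ge-\log|\mathcal O_w|+\frac1m\sum_{j=1}^JH_i(w,Q^j,o)-\frac J{4m^2}.$$
The choice of $J$ gives $\int H_i(w,Q,o)\,d\mu_i(Q\mid w)\le1/m$ for every $w$ and $o$.

Total wealth therefore increases by a factor of at most $1+1/m$ at each step, whatever the observation. Initially it is at most one. Hence, for every bet,
$$\prod_{i=1}^m\{1+\bar\xi_i(O_i)\}\le e/\pi_\xi. \tag{9}$$

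The function $\bar\xi_i$ depends only on $O_1,\dots,O_{i-1}$. Also, $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. It follows that
$$\prod_{i\le t}\frac{\exp(P_0\bar\xi_i-2P_0\bar\xi_i^2)}{1+\bar\xi_i(O_i)},\qquad t=0,\dots,m,$$
is a nonnegative supermartingale starting at one. By Markov's inequality and a union bound, with probability at least $1-\delta$ its terminal value is at most $1/(\delta\pi_\xi)$ for every $\xi$.

Combining this with (9) and Jensen's inequality gives
$$m\{\langle\xi\rangle-2\langle\xi^2\rangle\}\le\log\{e/(\delta\pi_\xi^2)\}\le mh_k.\qquad∎$$

**Proof of Theorem 3.** Work on the event of Lemma 8.

*Step 1: fit bets.* Take $F\in\mathcal F_0$. Let $F_0$ be the true curve of the same kind, and put $d=|F-F_0|_w$. By Lemma 2(c), the fit bet satisfies
$$E_0(\xi\mid W=w)\ge\frac{\eta^2}8\Big(a_F^2-\frac{|a_F|d}{\eta}\Big)\ge\frac{\eta^2a_F^2-d^2}{16},\qquad 2\xi^2\le\frac{\eta^2a_F^2}{32}.$$
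These inequalities also hold for irregular forecasts, where $a_F=0$. Thus (8) gives
$$\langle a_F^2\rangle\le\eta^{-2}\big(32h_0+2\|F-F_0\|^2\big). \tag{10}$$

*Step 2: remainder bets.* Assume B1 and fix $\tau$. Abbreviate $X_k=X_{F^{(k)},\tau}$ and $X_*=X_{F_*,\tau}$. Apply (8) to both signs of the remainder bet for $F^{(0)}$. Lemma 2(b) and (10) give
$$|\langle X_0\rangle|\le\frac{64h_0}{\eta^4}+\frac{\eta^4}{32}\langle X_0^2\rangle\le\eta^{-4}(128h_0+4\varepsilon_0^2). \tag{11}$$

*Step 3: link bets.* Consider the link from $F^{(k-1)}$ to $F^{(k)}$. We have $|X_k-X_{k-1}|\le D$. Since $\|F^{(k)}-F^{(k-1)}\|\le3\varepsilon_k$, we also have $P_0D^2\le144\eta^{-4}\varepsilon_k^2$.

Apply (8) to the part where $\lambda_kD\le1/2$. On the complement, use $D\le2\lambda_kD^2$. This gives
$$|\langle X_k-X_{k-1}\rangle|\le h_k/\lambda_k+2\lambda_kP_0D^2\le34\eta^{-2}\varepsilon_k\sqrt{h_k}. \tag{12}$$
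Lemma 1(a) also gives $|\langle X_*-X_K\rangle|\le4\eta^{-2}\varepsilon_K$. Adding this to (11) and (12), we obtain
$$|\langle X_*\rangle|\le b-8\eta^{-2}h_0. \tag{13}$$

*Step 4: the bias.* For a regular forecast, Lemma 1(b) shows that the score with $F_*$ substituted has conditional mean $S_0(L_\tau(w)\mid w)$. Here the score is evaluated at the actual outcome, so $F_*$ need not be a step function. Consequently,
$$P_0\hat\phi_\tau-\Psi_\tau=\langle X_*\rangle+\Big\langle1(Q\text{ irregular})\big[1\{Y>L_\tau(W)\}-S_0(L_\tau(W)\mid W)\big]\Big\rangle.$$
Since $Y\le T$, the last term lies in $[-\iota,0]$, where $\iota=\langle1(Q\text{ irregular})\rangle$. With (13), this proves (i).

Under B2, the overlap bet has $\langle\xi\rangle\ge\eta^2\iota/4$ and $2\langle\xi^2\rangle\le\eta^2\iota/8$. Hence $\iota\le8\eta^{-2}h_0$, which proves (ii).

*Step 5: convergence of the score.* Under B2, both true curves are $\eta$-curves. For a regular forecast, Lemmas 1(a) and 2(b) give
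$$\max_\tau|\phi_\tau(Q)-\phi_{0,\tau}|\le8\eta^{-3}(|a_{\tilde S}|+|a_{\tilde G}|)+4\eta^{-2}(|\tilde S-S_0|_w+|\tilde G-G_0|_w).$$
For an irregular forecast, the left side is at most $2/\eta$. Jensen's inequality, (10) and the bound on $\iota$ prove (iii). ∎

### A.3 Validity and asymptotic equivalence

**Proof of Theorem 4.** Condition on the training set and fix $\tau$. The calibration scores are i.i.d. in an interval of length $R=2/\eta$. Let $\sigma$ be their standard deviation. We may assume $\beta'>0$. We claim that
$$\Pr\{\underline\psi_\tau+b>P_0\hat\phi_\tau\}\le\beta-\delta. \tag{14}$$

If $\sigma<Rn^{-1/4}$, Chebyshev's inequality and the second term of $c_n$ bound this probability by $\beta'$.

Otherwise, the Berry–Esseen error for the standardized mean is at most $R/(\sigma\sqrt n)\le n^{-1/4}$. Theorem 10 of Maurer and Pontil (2009) gives
$$\Pr\Big\{\sigma>\hat\sigma_\tau+R\sqrt{2\log n/(n-1)}\Big\}\le1/n.$$
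The probability in (14) is then at most $\beta'+n^{-1/4}+n^{-1}=\beta-\delta$.

If $\tau^\circ$ does not exist, every candidate has sufficient coverage. If it exists, it is nonrandom, and undercoverage requires $\underline\psi_{\tau^\circ}\ge1-\alpha>\Psi_{\tau^\circ}$. On the event of Theorem 3(i), this implies the event in (14) at $\tau^\circ$. The total failure probability is at most $\delta+(\beta-\delta)=\beta$. ∎

**Proof of Theorem 5.** Write $\mathbb G_n=\sqrt n(P_n-P_0)$ and condition on the training set.

By Lemma 1(c), the sequences $\tau\mapsto\hat\phi_\tau(o)$ and $\tau\mapsto\phi_{0,\tau}(o)$ have total variation at most $C_\eta$. Each is therefore a difference of two bounded nondecreasing families. A bounded nondecreasing family has $L_2(P_0)$ bracketing number $O(\epsilon^{-2})$: group its members by their means, and bracket each group by its first and last member. Thus the two classes of scores, their differences and their squares have polynomial bracketing numbers, with constants depending only on $\eta$.

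We use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a class bounded by $M$, with $L_2$ norms below $r$ and bracketing integral $\mathcal J(r)=\int_0^r\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon$, it states that
$$E\sup_f|\mathbb G_nf|\lesssim \mathcal J(r)\Big\{1+\frac{M\mathcal J(r)}{r^2\sqrt n}\Big\}. \tag{15}$$
For our classes, $\mathcal J(r)\to0$ as $r\to0$, uniformly over the training data.

(i) Inequality (15) gives $E\max_\tau|\mathbb G_n\hat\phi_\tau|\le C_\eta$. The scores are bounded, $c_n=O(n^{-3/4})$, and Theorem 3(ii) fails with probability at most $1/n$. This proves the first assertion.

Under B4, with probability tending to one, $\hat\tau$ exists and has a successor $\hat\tau^+$. They satisfy
$$\underline\psi_{\hat\tau}\ge1-\alpha>\underline\psi_{\hat\tau^+}. \tag{16}$$
Their coverages differ by $o(n^{-1/2})$, so both coverages equal $1-\alpha+O_p(n^{-1/2})$.

(ii) Since $h_0\le b\to0$, Theorem 3(iii) and B3 give $\max_\tau P_0(\hat\phi_\tau-\phi_{0,\tau})^2=o_p(1)$. Apply (15), letting first $n\to\infty$ and then $r\to0$. We obtain
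$$\max_\tau|\mathbb G_n(\hat\phi_\tau-\phi_{0,\tau})|=o_p(1).$$
Applying (15) to the squared scores also gives $\max_\tau|\hat\sigma_\tau-\sigma_\tau|=o_p(1)$. Substitute these bounds and Theorem 3(ii) into (5), and use $\beta'\to\beta$.

(iii) Lemma 1(c) and the ordering of the candidates imply
$$P_0(\phi_{0,\tau}-\phi_{0,\tau'})^2\le C_\eta|\Psi_\tau-\Psi_{\tau'}|.$$
By (15), (i) and (ii), both $\tau=\hat\tau$ and $\tau=\hat\tau^+$ therefore satisfy
$$\underline\psi_\tau=\Psi_\tau+n^{-1/2}(\mathbb G_n\phi_{0,\tau^\circ}-z_\beta\sigma_{\tau^\circ})+o_p(n^{-1/2}).$$
Now (16) and B4 give
$$\sqrt n\{\Psi(\hat L)-(1-\alpha)\}=z_\beta\sigma_{\tau^\circ}-\mathbb G_n\phi_{0,\tau^\circ}+o_p(1).$$
By (6), $\sigma_{\tau^\circ}^2\ge\Psi_{\tau^\circ}(1-\Psi_{\tau^\circ})\to\alpha(1-\alpha)$. The scores are bounded, so the Lindeberg central limit theorem completes the proof. ∎

**Proof of Corollary 6.** Take $\varepsilon_0=m^{-1/(2+p)}$ and $K=\lceil\log_2m\rceil$. Form $\varepsilon_k/2$-nets within both classes. Round their values upward to multiples of $\varepsilon_k/2$, capped at one, and let $\mathcal F_k$ be the resulting set. Add the pilots to $\mathcal F_0$.

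Condition B1 holds under either model, and $h_k\lesssim(\varepsilon_k^{-p}+\log n)/m\lesssim\varepsilon_k^{-p}/m$. Since $p<2$,
$$\sum_k\varepsilon_k\sqrt{h_k}\lesssim m^{-1/2}\varepsilon_0^{1-p/2}=\varepsilon_0^2.$$
Both $h_0$ and $\varepsilon_K$ are also $O(\varepsilon_0^2)$. ∎

### A.4 The converse

**Proof of Proposition 7.** Let the covariate take values in the positive integers. Given $W=w$, let $C=2$ with probability $\pi(w)$ and $C=0$ otherwise. Define $\mathcal G$ by
$$|\pi(w)-1/2|\le w^{-1/p}/8.$$
Covering each coordinate separately gives
$$\log N(\varepsilon)\le\sum_{w\le(8\varepsilon)^{-p}}\log\{1+w^{-1/p}/(8\varepsilon)\}=O(\varepsilon^{-p}).$$

Let $W$ be uniform on $\{1,\dots,k\}$, where $k=\lceil Mn^{2p/(2+p)}\rceil$, and put $\gamma=k^{-1/p}/8$. Draw independent uniform signs $\zeta_1,\dots,\zeta_k$. For $\theta\in\{-1,1\}$ and $w\le k$, set
$$\pi(w)=\frac12+\theta\gamma\zeta_w,\qquad \nu(w)=\frac{1/4+\zeta_w/16}{\pi(w)}.$$
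Set $\pi(w)=1/2$ for $w>k$. Given $W=w$, let $T$ be uniform on $(0,1)$ with probability $\nu(w)$, and let $T=3$ otherwise.

An observation is censored at zero, has an event in $(0,1)$, or has $Y>1$. These three outcomes have conditional probabilities
$$\frac12-\theta\gamma\zeta_w,\qquad \frac14+\frac{\zeta_w}{16},\qquad \frac14+\Big(\theta\gamma-\frac1{16}\Big)\zeta_w.$$
All are at least $1/16$, so B2 holds. An observed event time is uniform under every law.

Compare the two mixtures over signs, conditionally on all covariates. Groups of observations with different covariate values are independent. A group of size one has the same law for both values of $\theta$. For a group of size $j\ge2$, convexity and subadditivity bound the squared Hellinger distance by $Cj\gamma^2$. The expected number of observations in groups of size at least two is at most $n^2/k$. The total variation distance between the mixtures is therefore at most $(C\gamma^2n^2/k)^{1/2}$, which is at most $1/8$ for large $M$.

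A constant bound $\ell\in[0,1]$ has miscoverage $\ell\bar\nu$, where $\bar\nu=k^{-1}\sum_w\nu(w)$. The mean of $\bar\nu$ over the signs is
$$\nu_\theta=\frac{1/2-\theta\gamma/4}{1-4\gamma^2},\qquad\text{so that}\qquad \nu_{-1}-\nu_1\ge\gamma/2.$$
Its standard deviation is at most $k^{-1/2}$, which is $o(\gamma)$ because $p>2$. Thus $|\bar\nu-\nu_\theta|\le\gamma/8$ with probability tending to one.

Under the mixture with $\theta=-1$, validity forces $\hat L\le\alpha/(\nu_{-1}-\gamma/8)$ with probability at least $1-\beta-o(1)$. Under the other mixture, this event has probability at least $7/8-\beta-o(1)$. Apart from a further event of probability $o(1)$, the miscoverage is then at most
$$\alpha\,\frac{\nu_1+\gamma/8}{\nu_{-1}-\gamma/8}\le\alpha(1-\gamma/4).$$
For large $n$, some fixed choice of signs therefore gives this conclusion with probability at least $3/4-\beta$. Finally, $\gamma\asymp n^{-2/(2+p)}$. ∎
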